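# The price of deleting data in multi-distribution learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known near-optimal algorithms for multi-distribution learning of VC classes return to old samples. We determine how much of this is needed. Consider a learner that outputs a mixture of hypotheses and may sample for any number of rounds, but holds the data of at most $r$ rounds at a time. For VC dimension $d$ and $\mathrm{poly}(1/\epsilon)\le k\le d$ distributions, its optimal sample complexity is $\widetilde\Theta(d\,\epsilon^{-2-1/(2^r-1)})$. The lower bound allows unlimited computation and $2^{\sqrt d}$ bits of further memory. Hence the exponent $2+2/r$ of Peng's depth-$r$ width reduction can be improved to $2+1/(2^r-1)$ and no further. For classes of size $2^d$, with $d$ large, the exponent is $2+2/(3^r-1)$. So for every fixed $r\ge2$, VC classes are polynomially harder than finite ones.

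## 1 Introduction

In multi-distribution learning [BHPQ17, HJZ22], a learner samples on demand from distributions $\mathcal D_1,\dots,\mathcal D_k$. It seeks a mixture $f\in\Delta(\mathcal H)$ of hypotheses with
$$\max_{i\in[k]}\ell_i(f)\le \mathrm{OPT}+\epsilon,\qquad \mathrm{OPT}=\min_{h\in\mathcal H}\max_{i\in[k]}\ell_i(h),$$
where $\ell_i$ is the classification error on $\mathcal D_i$.

For VC dimension $d$, the algorithm of [AHZ23] uses fresh data in every round and takes $\widetilde O(d/\epsilon^4+k/\epsilon^2)$ samples. Zhang, Zhan, Chen, Du and Lee [ZZC+24] reach the optimal $\widetilde O((d+k)/\epsilon^2)$ by keeping all their training data. Peng's recursive width reduction [Pen24] lies in between. At recursion depth $r$ it holds $r$ datasets, one per level, and takes $\widetilde O((d+k)(\log k)^{2r}\epsilon^{-2-2/r})$ samples [Pen24, Lemma 4.1].

Is such a tradeoff inherent in the problem? Call the samples requested in one round a *batch*. An *$r$-batch learner* holds at most $r$ batches at a time, along with a bounded memory (Definition 2.1). Peng's depth-$r$ algorithm is an $r$-batch learner. We find the best exponent for every $r$.

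**Theorem 1.1 (VC classes).**

(a) *For every $r\ge1$, every class of VC dimension $d$ has an $r$-batch learner with sample complexity*
$$\widetilde O\big((d+k)\,\epsilon^{-2-1/(2^r-1)}\big).$$
*Its memory holds $\mathrm{poly}(k/\epsilon)$ hypotheses and bits.*

(b) *Let $\epsilon$ be sufficiently small, $r\le\log(1/\epsilon)$ and $\epsilon^{-8}\le k\le d$. There is a class of VC dimension at most $d$ and size at most $2^{d^2}$ on which every $r$-batch learner with $2^{\sqrt d}$ bits of memory needs*
$$\Omega\big(r^{-4}\,d\,\epsilon^{-2-1/(2^r-1)}\big)$$
*samples, even if it knows $\mathrm{OPT}$.*

**Theorem 1.2 (Finite classes).** *For classes of size at most $2^d$, both parts of Theorem 1.1 hold with $1/(2^r-1)$ replaced by $2/(3^r-1)$. Here part (a) assumes $d\ge(k/\epsilon)^C$ for an absolute constant $C$.*

The exponents of $1/\epsilon$ compare as follows.

| Batches | 1 | 2 | 3 | $r$ |
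|---|---|---|---|---|
| Upper bound of [Pen24] | $4$ | $3$ | $8/3$ | $2+2/r$ |
| VC classes (tight) | $3$ | $7/3$ | $15/7$ | $2+1/(2^r-1)$ |
| Finite classes (tight) | $3$ | $9/4$ | $27/13$ | $2+2/(3^r-1)$ |

PAC learning of one distribution needs only one batch. With many distributions, giving up sample reuse costs a factor $\widetilde\Theta(1/\epsilon)$. When $d$ and $k$ are large polynomials in $1/\epsilon$, the rate $\widetilde O(d/\epsilon^2)$ for VC classes requires $(1+o(1))\log_2\log(1/\epsilon)$ batches, and that many suffice.

Two remarks on scope are in order. Some memory bound is unavoidable, since otherwise a learner could copy its batches; the examples in our instance are exponentially long. Also, the lower bounds concern outputs in $\Delta(\mathcal H)$, which is what all the algorithms above produce. We prove nothing about arbitrary improper predictors.

### 1.1 Technical overview: Forcing a learner to redraw its data

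**A sharper recursion.** We run multiplicative weights on the positive parts $(\ell_i-\mathrm{OPT})_+$. The number of iterations is then linear in the width, rather than quadratic. If level $j$ of the recursion has error $a_j\epsilon$, it draws about $a_{j+1}$ datasets of size $d/(a_j\epsilon)^2$. Overhead $B$ at every level means $a_{j+1}=Ba_j^2$, and $a_r=1/\epsilon$ gives $B=\epsilon^{-1/(2^r-1)}$. Our main task is to show that every learner faces this recurrence.

**One stage.** The learner must find a key $z^*$. Each of $r$ sources encodes a huge random table $W_j$, which can be read only from a large sample. One more source reveals the checksum $\sum_jW_j(z^*)$. If the tables sit in $r$ different batches, the learner must delete one before it can sample the checksum. At that moment it does not know which entry to memorize. The checksum is then useless until the deleted table is drawn again.

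**A tree of stages.** We place about $1/\epsilon$ stages at the leaves of a tree with $a_j$ nodes at level $j$. The tables of a stage belong to its ancestors. The source of each node is hidden among dummies until the preceding key is known. To put the tables of two levels in one batch, the learner must therefore redraw the upper source after discovering the lower one. Doing so for all nodes of level $j+1$ costs $a_{j+1}d/(a_j\epsilon)^2$.

**Why VC classes are harder.** A table is made expensive to read by hiding its entries behind random tags. In a class of size $2^d$, the $a_j$ nodes of a level can afford only about $d/a_j$ tag bits each, which changes the recurrence to $a_{j+1}=Ba_j^3$. In a VC class each node can have about $d$ bits. We let the examples of a node carry secret shares of all earlier tags on its level. Many shares nearly determine those tags, which keeps the VC dimension small. The few shares seen before the source is discovered reveal almost nothing.

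### 1.2 Related work

The closest work is [Pen24]. Our algorithms keep its recursion and its idea of filtering the class; recursive width reduction itself comes from [PZ23]. Sample reuse is a central ingredient of [ZZC+24], which also shows that outputting a single hypothesis takes $\Omega(dk/\epsilon^2)$ samples. The finite-class algorithm of [HJZ22] needs no old samples, but it stores a weight for every hypothesis.

Haghtalab, Montasser and Qiao [HMQ25] limit the total number of rounds. They give an $\widetilde O(\sqrt k)$-round agnostic algorithm, and lower bounds for the realizable case and for an oracle model. We do not limit the number of rounds. A different gap between one and many distributions, under bounded label noise, appears in [HSJ26]. Restrictions on stored data have been studied for estimation [ILMS24] and continual learning [CPP22]. We know of no earlier lower bound on sample reuse for learners with unrestricted computation and unlimited rounds in multi-distribution learning.

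Our proofs borrow several standard ideas: sequentially revealed instances [Nem94], a planted coordinate [Sha14], the index problem [KNR99], secret sharing [Sha79] and leftover hashing [ILL89]. The algorithms use the linear width dependence of packing problems [PST95] and periodic rebuilding in the style of [BS80].

## 2 Preliminary

Labels are in $\{\pm1\}$, $\log$ is base 2, and $k\ge2$. The notation $\widetilde O$ hides factors polylogarithmic in $d,k,1/\epsilon$, uniformly in $r$. Two laws are *$\zeta$-close* if their total variation distance is at most $\zeta$. We also call the $\mathcal D_i$ *sources*.

**Definition 2.1 ($r$-batch learner).** The state of the learner consists of its memory and at most $r$ batches. In each round it applies an arbitrary randomized function to its state and does one of the following.

- It halts and outputs $f\in\Delta(\mathcal H)$.
- It rewrites its memory, keeps at most $r-1$ batches, and requests $(n_1,\dots,n_k)\neq0$. It then receives a batch with $n_i$ fresh samples from each $\mathcal D_i$, marked by source.

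On every instance, the output must be $\epsilon$-optimal with probability at least $2/3$. The sample complexity is the maximum total number of samples in any run.

**Lemma 2.2 (Planted coordinate).** *Let $P,Q$ be laws with $\mathbb E_Q[(dP/dQ)^2]\le A$. In each row of an $m\times n$ array, independently choose a uniform position. Draw the chosen entries from $P$ and all others from $Q$, independently. If $mA\le n$, the array is $\sqrt{mA/n}$-close to $Q^{\otimes mn}$.*

*Proof.* The likelihood ratio of a row is an average of $n$ independent variables with mean one and second moment at most $A$. So $\chi^2\le(1+A/n)^m-1\le 2mA/n$. The distance is at most $\sqrt{\chi^2}/2$. ∎

**Lemma 2.3 (Index).** *Let $W:[n]\to G$ be a uniformly random function, independent of $Y$. Let $\sigma$ be any random variable with at most $2^m$ values. Suppose that, given $(W,Y,\sigma)$, the index $z$ is uniform on a set $A$ determined by $Y$. Then replacing the last entry of $(Y,\sigma,z,W(z))$ by an independent uniform element of $G$ changes the law by at most $\sqrt{m\,\mathbb E[1/|A|]}$.*

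*Proof.* The values of $W$ are independent given $Y=y$, so $\sum_x I(W(x);\sigma\mid Y=y)\le m$. Average over $x\in A$, then apply the inequalities of Pinsker and Jensen. ∎

## 3 The hard instance

We prove both lower bounds together. Take $\kappa=2$ for Theorem 1.1 and $\kappa=3$ for Theorem 1.2, and put $\rho=(\kappa-1)/(\kappa^r-1)$.

**Parameters.** Let $a_0=1$, $a_{j+1}=Ba_j^\kappa$ and $T=a_r=B^{1/\rho}$. Here $B$ is the largest integer with $16(r+1)T\le1/\epsilon$, so $B=\Omega(\epsilon^{-\rho})$. Set
$$\lambda=\Big\lfloor\frac{d}{64(r+1)T}\Big\rfloor,\quad b=8\lambda T,\quad q=\Big\lfloor\frac{\lambda}{16rT}\Big\rfloor,\quad \zeta=2^{-\lambda/4},\quad N=\frac{bB}{256\,r(r+1)^2\epsilon^2}.$$
For $0\le j\le r$, set
$$\gamma_j=8(r+1)a_j\epsilon\le\tfrac12,\qquad b_j=b/a_j^{\kappa-2},\qquad m_j=\frac{b_j}{4r\gamma_j^2}.$$
Substituting, and using $d\ge\epsilon^{-8}$, gives
$$m_ja_{j+1}=N\ \ (j<r),\qquad \Omega(\epsilon^2d)\le q\le m_j,\qquad \lambda\ge d^{7/8}/8,\qquad N\le d\epsilon^{-3}.\tag{1}$$
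Also $N=\Omega(r^{-4}d\epsilon^{-2-\rho})$. We show that $N$ samples do not suffice.

**The tree.** Take a tree with levels $0,\dots,r$ and leaves $1,\dots,T$. The $a_j$ nodes of level $j$ split the leaves into intervals of equal length. Let $I_u$ be the interval of node $u$, and let $t(u)$ be its first leaf.

**Hypotheses.** Let $G=\mathbb F_2^{2\lambda}$. A hypothesis $h$ is specified by:

- for each leaf $t$, a *key* $z_t\in[2^\lambda]$ and *words* $w_{t,0},\dots,w_{t,r-1}\in G$;
- for each node $u$ of level $j$, a *tag* $y_u\in\{0,1\}^{b_j}$ and a *salt* $\xi_u\in\{0,1\}^{(q+1)b}$.

By convention $z_0=1$. The *message* of $h$ to a node $u$ of level $j<r$ is $\mu_u=(z_t,w_{t,j})_{t\in I_u}$. Its message to leaf $t$ is $\sum_jw_{t,j}$. Let $\theta_u$ list $\xi_u$ together with the tags and salts of all nodes to the left of $u$ on its level.

A data point is a tuple $x=(u,g,c,v)$. It consists of a node $u$, a *gate table* $g:[2^\lambda]\to\{\pm1\}$, a *check table* $c$ assigning a sign to every (message, tag) pair for $u$, and a *share* $v\in\{0,1\}^b$.

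Let $\varphi(u,c,\theta)\in\{0,1\}^b$ be a uniformly random function. It is part of the definition of $\mathcal H$, so the learner knows it. Say that $h$ *matches* $(u,c,v)$ if $\varphi(u,c,\theta_u)=v$, and define
$$h(u,g,c,v)=g(z_{t(u)-1})\cdot\psi_h(u,c,v),\qquad \psi_h(u,c,v)=\begin{cases}c(\mu_u,y_u)&\text{if $h$ matches }(u,c,v),\\ 1&\text{otherwise.}\end{cases}$$
When $\kappa=3$ we omit the salts, the shares and $\varphi$, and every hypothesis always matches.

**Secrets.** Draw the following independently and uniformly: keys $z_t^*$ for $t\in[T]$, tables $W_{t,j}:[2^\lambda]\to G$, salts $\xi_u^*$, and for each node a function $K_u$ from messages to tags. Put $z_0^*=1$. The *checksum* of leaf $t$ is $s_t=\sum_jW_{t,j}(z_t^*)$.

A message to a node $u$ of level $j<r$ is *valid* if $w_{t,j}=W_{t,j}(z_t)$ for all $t\in I_u$. The only valid message to leaf $t$ is $s_t$. The target $h^*$ has keys $z_t^*$, words $W_{t,j}(z_t^*)$, salts $\xi_u^*$ and tags $K_u(\mu_u^*)$, where $\mu_u^*$ is its message to $u$. Write $\theta_u^*$ for its value of $\theta_u$.

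**Sources.** Give each node a block of $k'$ sources, where $k'=\lfloor k/\#\text{nodes}\rfloor\ge\epsilon k$. One uniformly random source in each block is *planted*, and the others are *dummies*. Leftover sources are dummies of the root. Every label is $-1$. For a node $u$ of level $j$, the points $(u,g,c,v)$ are drawn as follows.

- *Dummy.* The table $g$ and the share $v$ are uniform, and each entry of $c$ has mean $\gamma_j$. All of these are independent.
- *Planted.* The table $g$ is uniform subject to $g(z^*_{t(u)-1})=1$. The entries of $c$ are independent of each other and of $g$. They have mean $0$ at the pairs $(\mu,K_u(\mu))$ with $\mu$ valid, and mean $\gamma_j$ elsewhere. The share is $v=\varphi(u,c,\theta_u^*)$.

### 3.1 Analysis

We first bound the complexity of the class.

**Lemma 3.1 (Size and dimension).** *If $\kappa=3$, then $|\mathcal H|\le2^d$. If $\kappa=2$, then $|\mathcal H|\le2^{d^2}$, and with probability at least $1-\zeta$ over $\varphi$ the VC dimension is less than $d$.*

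*Proof.* Keys and words take $(2r+1)\lambda T\le d/32$ bits. For $\kappa=3$, the tags take $(r+1)b\le d/8$ bits, which proves the first claim.

Let $\kappa=2$ and $P=T(q+2)\le2\lambda$. The tags and salts of one level take at most $Pb$ bits, so $|\mathcal H|\le2^{d^2}$.

Fix $P$ distinct triples $(u,c,v)$ with the same node $u$. If two have the same $c$, no value of $\theta_u$ matches them all. Otherwise each of the at most $2^{Pb}$ values matches them all independently, with probability $2^{-Pb}$. The probability that $2^{3b}$ values do so is at most $1/(2^{3b})!\le2^{-2^{3b}}$.

A check table has at most $2^{3\lambda T+b}$ entries, so there are at most $2^{2^{2b}}$ triples. Take a union bound, using $P\le b$. With probability at least $1-\zeta$, any $P$ distinct triples at a node are matched by at most $2^{3b}$ values of $\theta_u$.

Assume this event and fix $d$ data points. They contain at most $d$ distinct triples. We describe the behavior of $h$ on them as follows.

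1. Give the keys and words.
2. On each level, find the rightmost node $u$ at which $h$ matches at least $P$ of the triples, if there is one. Mark $P$ of these triples. Give $\theta_u$, using $3b$ bits, and give $y_u$.
3. Mark all matched triples at nodes to the right of $u$, or on the whole level if there is no such $u$.
4. Give $\psi_h$ on every marked triple.

The marks identify $u$, because it is the only node on its level with $P$ marks. Steps 1 and 2 determine $\psi_h$ at $u$ and at all nodes to its left. At the remaining nodes, $\psi_h=1$ on unmarked triples. So the description determines $h$ on all $d$ points.

There are at most $(r+1)TP\le d/32$ marks. The number of signed markings is thus at most $\sum_{i\le d/32}\binom di2^i\le2^{d/4}$. The number of behaviors is at most $2^{d/32+d/4+4(r+1)b}<2^d$. ∎

Next we show that a good mixture must contain the keys.

**Lemma 3.2 (Keys are needed).** *We always have $\mathrm{OPT}=1/2$. With probability at least $1-T2^{-\lambda}$ over the secrets, every $\epsilon$-optimal mixture puts weight at least $3/4$ on hypotheses whose keys are all correct.*

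*Proof.* The loss of $h$ is $(1+\mathbb E h)/2$, and $\mathbb Eh=0$ on every dummy. On the planted source of a level-$j$ node $u$,
$$\mathbb Eh=\mathbf 1\{z_{t(u)-1}=z^*_{t(u)-1}\}\cdot\mathbb E\psi_h,\qquad \mathbb E\psi_h\ge\mathbb E\,c(\mu_u,y_u)\ge0.$$
Since $\mathbb Eh^*=0$ on every source, $\mathrm{OPT}=1/2$.

Say that $u$ *catches* $h$ if $z_{t(u)-1}$ is correct and $\mu_u$ is invalid. In that case $\mathbb Eh\ge\gamma_j$. An $\epsilon$-optimal mixture therefore gives the caught hypotheses total weight at most $\sum_ja_j\cdot2\epsilon/\gamma_j=1/4$.

With probability at least $1-T2^{-\lambda}$, each $z_t^*$ is the only solution of $\sum_jW_{t,j}(z)=s_t$. Assume so, and let $z_t$ be the first wrong key of $h$. The messages to leaf $t$ and its ancestors cannot all be valid, since then $z_t$ would be a second solution. Each of these nodes has $t(u)-1<t$, so one of them catches $h$. ∎

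**Lemma 3.3 (Small samples hide the valid messages).** *Fix a level-$j$ node $u$ and its set of valid messages. Over the choice of $K_u$, any fixed collection of at most $rm_j$ planted check tables is $\zeta$-close to the same number of dummy check tables.*

*Proof.* Apply Lemma 2.2 with a row for each valid message and a column for each tag. An entry of the array lists that position in all the tables. There are at most $2^{\lambda|I_u|}\le2^{b_j/8}$ rows. We may take
$$A=(1-\gamma_j^2)^{-rm_j}\le2^{2\gamma_j^2rm_j}=2^{b_j/2}.$$
The distance is at most $2^{-3b_j/16}\le\zeta$. ∎

**Tracking progress.** For each $\varphi$, fix an $r$-batch learner with $2^{\sqrt d}$ bits of memory and sample complexity at most $N$. When it outputs $f$, we draw one hypothesis from $f$ and call that its output. Each source has a *tape* of independent samples, which requests read in order.

For the analysis we keep a *pointer* $t$, initially $1$. A node $u$ is *active* if $t\in I_u$, *future* if $t(u)>t$, and *past* otherwise. Write $u_0,\dots,u_r$ for the active nodes.

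For $j<r$, the counter $C_j$ counts the samples drawn from the planted source of $u_j$ in rounds that began with $u_{j+1}$ active. If some $C_j>m_j$ after a round, we take the least such $j$ and move the pointer just beyond $I_{u_{j+1}}$.

Such a move advances the pointer by at most $T/a_{j+1}$. Charge it to the samples counted by $C_j$, of which there are more than $N/a_{j+1}$ by (1). No sample is charged twice. The total advance is therefore less than $T$, and the pointer always stays in $[T]$.

A request is *premature* if it brings the total drawn from the planted source of some future node above $q$. Let $E_t$ be the following event: the pointer reaches $t$ with no premature request, and while it equals $t$, the learner either makes a premature request or outputs a hypothesis with $z_t=z_t^*$. If all keys of the output are correct, then some $E_t$ occurs.

**Lemma 3.4 (One stage).** *For every $t\in[T]$, $\Pr[E_t]\le N/(qk')+2^{-\lambda/8}$.*

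*Proof.* Stop the run when the learner halts, makes a premature request, or makes a request that would move the pointer beyond $t$. That last request is not served. The stopped run and $z_t^*$ determine $E_t$.

From now on, past, active and future refer to pointer position $t$. The stopped run reads at most $q$ entries of each future planted tape, so we discard the rest. Before the pointer reaches $t$, it also reads at most $q$ entries of the planted tape of leaf $t$. We change the experiment in three steps and then bound $\Pr[E_t]$.

*Step 1: erase the future.* Go through the future nodes of each level from right to left. At node $u$, first replace its $q$ planted shares by uniform strings. Then replace its $q$ planted check tables by dummy ones.

When we reach $u$, the salt $\xi_u^*$ affects only the shares of $u$. Its check tables are distinct except with probability $q^2(3/4)^{2^b}$. If they are distinct, then over the choice of $\varphi$, the $2^{(q+1)b}$ possible salts give independent uniform share vectors in $\{0,1\}^{qb}$. By Cauchy–Schwarz, the empirical law of these vectors is within expected distance $2^{-b/2}$ of uniform. So the first replacement costs at most $\zeta$, even though $\varphi$ is known.

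The function $K_u$ now affects only the check tables of $u$, because the shares to its right have been replaced. So the second replacement costs at most $\zeta$, by Lemma 3.3.

After this, a key $z^*_{t'}$ with $t'>t$ affects only the gate tables of nodes with $t(u)=t'+1$. There are at most $rq\le\lambda/16$ such tables. By Lemma 2.2, with one row and $A=2^{\lambda/16}$, replacing them by uniform tables costs at most $\zeta$. Do this for all $t'>t$.

Let $\Gamma$ be the planted gate tables of the nodes with $t(u)=t+1$. The key $z_t^*$ now affects the tapes only through $\Gamma$ and $s_t$. Given $\Gamma$, it is uniform on the set $A_\Gamma$ of positions where all these tables equal $1$. Each other position lies in $A_\Gamma$ independently with probability at least $2^{-\lambda/16}$. Using $\mathbb E[1/(1+\mathrm{Bin}(n-1,p))]\le1/(np)$, we get
$$\mathbb E[1/|A_\Gamma|]\le2^{-15\lambda/16}.\tag{2}$$

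*Step 2: delay the checksum.* Draw the first $q$ planted check tables of leaf $t$ from the dummy law. Draw the later ones from their original conditional law given $s_t$ and the first $q$. By Lemma 3.3 this costs at most $\zeta$. Nothing read before the pointer reaches $t$ is now generated from $s_t$.

For $j<r$, let $X_j$ consist of $W_{t,j}$ and all planted check tables of $u_j$. Let $U$ consist of:

- $\varphi$ and the locations of the planted sources;
- the keys before $t$, and the tables $W_{t',j}$ for $t'\ne t$;
- the functions $K_u$ of past nodes, and the salts of past and active nodes;
- all tape contents, except $\Gamma$ and the check tables and shares of active planted sources;
- the first $q$ planted check tables of leaf $t$.

Given $U$, the variables $(z_t^*,\Gamma),X_0,\dots,X_{r-1}$ are independent, and $z_t^*$ and each pair $(W_{t,j},K_{u_j})$ are uniform. For an active node $u$, the string $\theta_u^*$ is determined by $U$. Its shares can therefore be computed from $U$ and its check tables.

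*Step 3: randomize the checksum.* Replace $s_t$ by an independent uniform element of $G$ when generating the later tables of leaf $t$. We claim that this changes $\Pr[E_t]$ by at most $3r(N+1)^{2r}\zeta$.

Consider the learner's first action after the pointer reaches $t$. If that moment never comes, or the learner halts at it, the replacement has no effect. Otherwise the learner keeps at most $r-1$ batches and makes a request.

Call a kept batch *heavy for $j$*, where $j<r$, if it has more than $m_j$ samples from the planted source of $u_j$. Such a batch was requested after $u_j$ became active, since $m_j\ge q$ and no request was premature. It was requested before $u_{j+1}$ became active, since otherwise the pointer would already have left $I_{u_{j+1}}$. These time periods are disjoint for different $j$. Hence there is a $j<r$ for which no kept batch is heavy. Take the least one.

On the planted tape of $u_j$, let $J$ consist of the positions in the kept batches and the next $\lfloor m_j\rfloor$ unread positions. Then $|J|\le rm_j$. The rest of the stopped run sees this tape only at $J$, since reading further would move the pointer. Call $(j,J)$ the *type* of the run. There are at most $r(N+1)^{2r}$ types.

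Fix a type $(j,J)$, without conditioning on it. If the run has this type, let $\sigma$ record the memory, the request, the counters, the current tape positions and the positions of the kept batches. Otherwise let $\sigma=\bot$. This takes $2^{\sqrt d}+O(rk\log N)\le2^{\lambda/4}$ bits. Let $Y$ consist of $U$, $\Gamma$, all $X_{j'}$ with $j'\ne j$, and the planted check tables of $u_j$ at $J$.

The event "$E_t$ occurs and the type is $(j,J)$" can be simulated from $(Y,\sigma,z_t^*,s_t)$ and fresh randomness. Given $(W_{t,j},Y,\sigma)$, the key $z_t^*$ is uniform on $A_\Gamma$.

By Lemma 3.3, the law of $(W_{t,j},Y)$ is $\zeta$-close to one in which $W_{t,j}$ is uniform and independent of $Y$. Pass to that law, keeping the conditional law of $(\sigma,z_t^*)$. Apply Lemma 2.3 with (2), and pass back. This shows that replacing the last entry of $(Y,\sigma,z_t^*,W_{t,j}(z_t^*))$ by a uniform element costs at most
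$$2\zeta+\sqrt{2^{\lambda/4}\cdot2^{-15\lambda/16}}\le3\zeta.$$
The other summands of $s_t$ are determined by $(Y,z_t^*)$, so the same bound holds for $s_t$. Summing over types proves the claim.

*Step 4: conclude.* Now $z_t^*$ affects the run only through $\Gamma$. By (2), the learner outputs it with probability at most $\zeta$.

To bound the probability of a premature request, replace $\Gamma$ by uniform tables. This costs at most $\zeta$, by Lemma 2.2. Extend the future planted tapes with dummy samples. All sources of future nodes are then dummies, so the unstopped run is independent of which of them are called planted. That run draws more than $q$ samples from at most $N/q$ sources. Each of these is the planted source of a future node with probability at most $1/k'$.

All other error terms sum to $O(rT+r(N+1)^{2r})\zeta$. This is at most $2^{-\lambda/8}$, because $r\log N=O(\log^2d)$ and $\lambda\ge d^{7/8}/8$. ∎

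*Proof of the lower bounds in Theorems 1.1 and 1.2.* Suppose every class allowed by the theorem has a learner with sample complexity at most $N$. Use this learner when $\varphi$ satisfies Lemma 3.1, and halt at once otherwise. By Lemma 3.2, all keys of the output are correct with probability at least
$$(1-\zeta-T2^{-\lambda})\cdot\tfrac23\cdot\tfrac34\ge\tfrac13.$$
By Lemma 3.4 and (1), the same probability is at most
$$\frac{TN}{qk'}+T2^{-\lambda/8}=O(\epsilon^{-7}/k)+T2^{-\lambda/8}=O(\epsilon).$$
This is a contradiction for small $\epsilon$. ∎

## 4 Matching algorithms

Both algorithms use the same recursion. We keep $\kappa$ and $\rho$ from Section 3; all other notation is new. Fix a guess $\tau\ge0$ for $\mathrm{OPT}$ and put $e_i(f)=(\ell_i(f)-\tau)_+$, which is convex in $f$. Hats denote empirical values.

Let $L=3\log k$, $\beta=\epsilon^{-\rho}$, and
$$\alpha_j=\min\big\{1,\ \epsilon L^j\beta^{(\kappa^j-1)/(\kappa-1)}\big\},\qquad\eta_j=\alpha_j/16.$$
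Let $s$ be the first index with $\alpha_s=1$. Then $s\le r$ and $s=O(\log(1/\epsilon))$. For $j<s$, put $T_j=\lceil2\log(k)\,\alpha_{j+1}/\alpha_j\rceil$ and $R_j=T_0\cdots T_j$. We have
$$T_j\le L\alpha_{j+1}/\alpha_j,\qquad R_j\le L^{j+1}\alpha_{j+1}/\epsilon,\qquad R:=R_{s-1}\le L/\epsilon^2.\tag{3}$$

**Algorithm Learn($j$).** If $j=s$, return Pick(). Otherwise, start with weights $w(i)=1$ and do the following for $t=1,\dots,T_j$.

1. Set $p_j=w/\|w\|_1$, and let $f_t=$ Learn($j+1$).
2. Estimate every $\ell_i(f_t)$ within $\eta_j$, using one batch of $\widetilde O(k/\eta_j^2)$ samples. Delete this batch.
3. Set $x_t(i)=\min\{\hat e_i(f_t),\alpha_{j+1}\}$ and multiply $w(i)$ by $2^{x_t(i)/\alpha_{j+1}}$.

Return the average of the $f_t$.

A call to Pick is *correct* if it returns $h\in\mathcal H$ with
$$\langle p_j,e(h)\rangle\le3\eta_j\quad\text{for all }j<s,\tag{4}$$
or if it truthfully reports $\tau<\mathrm{OPT}$, which ends the run.

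**Lemma 4.1 (Recursion).** *Suppose all estimates and all calls to Pick are correct. If Learn($j$) returns $f$, then $\max_ie_i(f)\le\alpha_j$.*

*Proof.* We use downward induction; the case $j=s$ is trivial. By induction, $|x_t(i)-e_i(f_t)|\le\eta_j$. By (4) and convexity, $\langle p_j,x_t\rangle\le4\eta_j$ in iteration $t$. Since $2^x\le1+x$ on $[0,1]$, the final total weight is at most $k\exp(4\eta_jT_j/\alpha_{j+1})$. Comparing this with the final weight of $i$ gives
$$e_i(f)\le\eta_j+\frac1{T_j}\sum_tx_t(i)\le\eta_j+\frac{\alpha_{j+1}\log k}{T_j}+\frac{4\eta_j}{\ln2}\le\alpha_j.\qquad∎$$

Thus Learn(0) either shows that $\tau<\mathrm{OPT}$ or achieves worst-case loss at most $\tau+\epsilon$. A binary search over multiples of $\epsilon$ achieves $\mathrm{OPT}+2\epsilon$ in $O(\log(1/\epsilon))$ runs, and we rescale $\epsilon$. The memory holds $O(R)$ hypotheses and $\mathrm{poly}(k/\epsilon)$ bits of estimates and bookkeeping.

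It remains to implement Pick. An *$(m,p)$-sample* has $\lceil mp(i)\rceil$ points from each $\mathcal D_i$. Put $\mathrm{dev}(h)=\sum_ip(i)|\hat\ell_i(h)-\ell_i(h)|$. This quantity bounds $|\langle p,\hat e(h)-e(h)\rangle|$.

**Lemma 4.2 (Deviation).** *For fixed $h$, $\Pr[\mathrm{dev}(h)>\eta]\le2^k\exp(-2m\eta^2)$. If $\mathcal H$ has VC dimension $d$, then some $m=\widetilde O((d+k+\log(1/\delta))/\eta^2)$ gives $\sup_h\mathrm{dev}(h)\le\eta$ with probability at least $1-\delta$.*

*Proof.* Write $\mathrm{dev}(h)$ as the maximum of $2^k$ signed sums. In each sum, the squared coefficients of the individual samples add up to at most $1/m$. Hoeffding's inequality gives the first claim.

For the second claim, fix the signs. By symmetrization and the Sauer–Shelah and Massart lemmas, the expected supremum over $h$ is $O(\sqrt{d\log(m+k)/m})$. Apply McDiarmid's inequality and a union bound over the signs. ∎

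### 4.1 VC classes

*Proof of Theorem 1.1(a).* Take $\kappa=2$. Whenever $p_j$ is set, draw an $(m,p_j)$-sample $S_j$ for accuracy $\eta_j$, as in Lemma 4.2. Delete it when the recursive call returns. At most $s\le r$ batches are held at any time.

Pick returns any $h$ that satisfies $\langle p_j,\hat e(h)\rangle\le\eta_j$ on $S_j$ for every $j<s$. If there is none, it reports $\tau<\mathrm{OPT}$. With $\delta=1/\mathrm{poly}(k/\epsilon)$ per batch, all batches are accurate with probability at least $2/3$. In that case every returned hypothesis satisfies (4), and an optimal hypothesis qualifies whenever $\tau\ge\mathrm{OPT}$.

Level $j$ uses $\widetilde O((d+k)R_j/\alpha_j^2)$ samples. By (3),
$$\frac{R_j}{\alpha_j^2}\le\frac{L^{2j+2}\beta^{2^{j+1}-1}}{\epsilon^2L^{2j}\beta^{2^{j+1}-2}}=\frac{L^2\beta}{\epsilon^2}.$$
Summing over the levels and over the binary search gives the bound. ∎

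### 4.2 Finite classes

Now let $|\mathcal H|\le2^d$ and $\kappa=3$. We use smaller samples, each responsible for only $d_j=d/R_j$ of the entropy of the class. Since $d\ge(k/\epsilon)^C$, we have $d_j\ge k$.

**Tests.** A *level-$j$ test* is a weight vector $p$, evaluated on a $(3d_j/\eta_j^2,p)$-sample. It gives $h$ the penalty
$$\pi(h)=\frac{4d_j}{\eta_j}\big(\langle p,\hat e(h)\rangle-\eta_j\big)_+.$$
Each run of Learn(0) keeps a growing list of tests, with penalties $\pi_1,\pi_2,\dots$ computed on the samples currently held. Let
$$Z_l=\sum_{h\in\mathcal H}\exp\big(-\pi_1(h)-\dots-\pi_l(h)\big).$$

**Pick.** Repeat the following, where $l$ is the current length of the list.

1. If $Z_l<1$, report $\tau<\mathrm{OPT}$.
2. Call level $j$ *due* if it has added no test in its current iteration, or if its latest test, at position $n$, satisfies $Z_l<\exp(-d_j)Z_{n-1}$. If some level $j$ is due, append $p_j$ as a level-$j$ test and return to step 1.
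3. Otherwise, return $h$ with probability proportional to its term in $Z_l$.

We abort if a level $j$ is about to exceed $3R_j$ tests.

**Storage.** Each test is assigned to one of the batches $S_0,\dots,S_{s-1}$. To *redraw* a batch, delete it and request fresh samples for all its tests.

- A new level-$j$ test is assigned to $S_j$, which is then redrawn.
- When $j\ge1$ and $S_j$ holds $T_j$ level-$j$ tests, these tests are reassigned to $S_{j-1}$, which is then redrawn.
- The batch $S_{s-1}$ is deleted after each call to Pick, to make room for the estimates in Learn. It is redrawn at the next call.

At most $s\le r$ batches are held at any time.

**Lemma 4.3 (Guarantee of Pick).** *With probability $1-\exp(-\Omega(\sqrt d))$, a run does not abort and all its calls to Pick are correct.*

*Proof.* First fix a list with at most $3R_j$ tests of each level $j$, and give its tests independent samples. Put $\Phi_l=\mathbb E\ln Z_l$. This depends only on the first $l$ tests, it is nonincreasing in $l$, and $\Phi_0\le d\ln2$.

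Suppose test $l$ has level $j$ and vector $p$. Call $h$ *bad* for it if $\langle p,e(h)\rangle>3\eta_j$. Each of the following statements fails with probability at most $2\exp(-d/(128sR^2))$.

(i) *If $\tau\ge\mathrm{OPT}$, a fixed optimal hypothesis has $\pi_l=0$.* Indeed, for any fixed $h$, Lemma 4.2 gives $\Pr[\mathrm{dev}(h)>\eta_j]\le\exp(-4d_j)$.

(ii) *The hypotheses that are bad for test $l$ contribute at most $\exp(-3d_j)Z_{l-1}$ to $Z_l$.* A bad $h$ with $\mathrm{dev}(h)\le\eta_j$ has $\pi_l(h)\ge4d_j$. So $\mathbb E\exp(-\pi_l(h))\le2\exp(-4d_j)$. Condition on the earlier tests and apply Markov's inequality.

(iii) *$|\ln Z_l-\Phi_l|\le d/(4R)$.* Consider how much each single sample can change $\ln Z_l$. The squares of these amounts add up to at most $16d_j/3$ for each level-$j$ test, and hence to at most $16sd$ in all. Apply McDiarmid's inequality.

The actual list is chosen adaptively. Let a *history* record the estimates made in Learn and the decisions made in steps 1 and 2 of Pick. Each estimate is a fraction with denominator $\mathrm{poly}(k/\epsilon)$, so there are $\exp(\mathrm{poly}(k/\epsilon))$ partial histories. A history fixes the list, and it fixes which positions of the source tapes each test uses. For large enough $C$, a union bound therefore gives (i)–(iii) for all positions and at all times, with the stated probability.

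By (i), any report is truthful. Suppose Pick reaches step 3, and the latest level-$j$ test is at position $n$. By (ii), the hypotheses that violate (4) at level $j$ have total weight at most $\exp(-3d_j)Z_{n-1}\le\exp(-2d_j)Z_l$. A union bound over levels and calls shows that none of them is returned, again with the stated probability.

Finally, at most $R_j$ level-$j$ tests are the first of their iteration. By (iii), any other one is triggered by a drop $\Phi_{n-1}-\Phi_l\ge d_j/2$. For a given level, the intervals $(n-1,l]$ are disjoint. Step 1 and (iii) ensure that $\Phi_l\ge-d/4$. So there are at most $(d\ln2+d/4)/(d_j/2)\le2R_j$ such drops, and the run does not abort. ∎

*Proof of the upper bound in Theorem 1.2.* Correctness follows from Lemmas 4.1 and 4.3. The estimates in Learn take $\mathrm{poly}(k/\epsilon)\le d$ samples.

A level-$j$ test takes $O(d/(R_j\alpha_j^2))$ samples. The batch $S_j$ is drawn $O(R_j)$ times. It holds $O(T_j)$ tests of level $j$ and, if $j<s-1$, at most $3R_{j+1}$ tests of level $j+1$. Its total cost is therefore
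$$O\Big(\frac{d\,T_j}{\alpha_j^2}+\mathbf 1\{j<s-1\}\,\frac{d\,R_j}{\alpha_{j+1}^2}\Big).$$
By (3), $T_j/\alpha_j^2\le L\alpha_{j+1}/\alpha_j^3\le L^2\beta/\epsilon^2$. For $j<s-1$ we also have $R_j/\alpha_{j+1}^2\le L^{j+1}/(\epsilon\alpha_{j+1})\le1/\epsilon^2$. Summing over the levels and over the binary search gives $\widetilde O(d\,\epsilon^{-2-2/(3^r-1)})$. ∎
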